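\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{Stable Phase Retrieval with the Optimal Fraction of Adversarial Sparse Outliers from Designed Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a signal $x_0\in\F^n$ from $m$ intensity measurements that are perturbed by dense noise $\omega$ and by outliers on an adversarially chosen $s$-fraction of the entries. Let $\kappa=1$ for $\F=\R$ and $\kappa=2$ for $\F=\CC$. For bounded $m/n$, fixed $\varepsilon>0$ and large $n$, we construct a structured random measurement matrix and a polynomial-time decoder. With high probability they recover every signal under every such corruption whenever $(1-2s)m\ge(2\kappa+\varepsilon)n$. The error in $x_0x_0^*$ decreases geometrically to $O(\|\omega\|_1/m)$, with a constant independent of $n$. No matrix and no decoder can do this with a constant smaller than $2\kappa$. Hence the best fraction of adversarial outliers at sampling ratio $\alpha>2\kappa$ is $1/2-\kappa/\alpha$, and it can be approached efficiently. If the decoder is given the noise level and may return a list of constant size with the same accuracy, the threshold becomes $1-2\kappa/\alpha$, which is again sharp. The measurements are not Gaussian, and the constants, which depend on $\varepsilon$ and $\alpha$, are very large.
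\end{abstract}

\section{Introduction}

In phase retrieval one observes the intensities $|a_i^*x_0|^2$, $i=1,\dots,m$, of an unknown vector $x_0\in\F^n$, where $\F$ is $\R$ or $\CC$, and seeks $x_0$ up to a global phase. The problem arises whenever a detector records only the energy of a wave, as in crystallography and diffraction imaging. Let $A$ be the matrix with rows $a_i^*$ and put $\cA(X)=(a_i^*Xa_i)_{i\le m}$. We consider the corrupted data
\begin{equation}\label{model}
b=\cA(x_0x_0^*)+\omega+z,\qquad \|z\|_0\le sm .
\end{equation}
Here $\omega$ is dense noise, measured in the $\ell_1$-norm, and $z$ consists of adversarial sparse outliers. Both the support and the values of $z$ may be chosen with full knowledge of $A$, $x_0$ and the decoder.

Most work on \eqref{model} concerns Gaussian measurements. Without outliers, PhaseLift \cite{CSV} recovers $x_0x_0^*$ from $O(n)$ measurements with error $O(\|\omega\|_1/m)$ \cite{CL}. Hand \cite{Hand} proved that its $\ell_1$ version tolerates a small constant fraction of outliers, and observed that no method can tolerate one half. Li, Sun and Chi \cite{LSC} treated higher rank. Huang, Li and Xu \cite{HLX} introduced a robust outlier bound condition and obtained the explicit fraction $0.1185$ in the real case, for outliers with fixed support and random signs. They also showed that the program fails above this fraction. In \cite{HLX2} they proved that the global minimizer of the nonconvex $\ell_1$ amplitude loss has the adversarial threshold $0.2043$. These constants are analogues of the threshold $0.239$ for $\ell_1$ decoding \cite{DMT}. Other algorithms handle small constant fractions \cite{ZCL,HV,DB}, or fractions up to $1/4$ with randomly placed outliers or a good initial point \cite{DR,KL}. These guarantees require $m/n$ to be a large constant or to grow with $n$.

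Huang, Li and Xu \cite{HLX} point out that the best fraction of adversarial outliers in phase retrieval is unknown. The answer must depend on the sampling ratio. Injectivity requires $2n-1$ real measurements \cite{BCE} and $4n-O(\log n)$ complex ones \cite{HMW}, and it has to survive the deletion of any $2sm$ rows. With $\kappa=\dim_\R\F$, recovery therefore requires
\begin{equation}\label{limit}
(1-2s)\,m\ \ge\ (2\kappa-o(1))\,n .
\end{equation}
We ask whether a decoder that is both efficient and stable can reach this limit. Designed measurements with efficient decoders are known, based on polarization \cite{ABFM}, sparse graph codes \cite{PhaseCode} or autocorrelations \cite{FMNW}, but they do not correct adversarial outliers at this rate.

We show that \eqref{limit} can be reached for every $s<1/2$ and for both fields, with an error bound of the same form as for PhaseLift. The same matrix also reaches the corresponding limit for stable list decoding, where most of the measurements may be corrupted.

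The main obstacle is that the adversary corrupts single scalar measurements. Expander-based codes near the Singleton bound \cite{AEL,GI} use large vector symbols and count a corrupted symbol only once. If we split the signal into small blocks and give each block its own rows, the adversary can destroy some blocks and leave a useless surplus of clean rows in the others. We need a way to pass this surplus from one block to another.

Our rows combine several blocks with weights of widely different sizes. To leading order, such a row measures only the block whose weighted uncertainty is largest. A block with enough clean rows becomes known more precisely, and some of its rows then begin to measure other blocks. After a bounded number of rounds, almost every block has gained precision, wherever the outliers lie. The decoder does not know which rows are clean, so it keeps a short list of candidates for each block. A spectral step on an expander graph then joins the lists, which also resolves the unknown local phases.

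Several ingredients come from earlier work. Measurements dominated by a single term were used for sparse recovery by Li and Zhang \cite{LZ}, and the reassignment of rows resembles Bertsekas's auction algorithm \cite{Bert}. Our local list bounds adapt the linear independence argument of Zyablov and Pinsker \cite{ZP}. The joining step follows the list decoders for Tanner codes \cite{Tanner} and related expander codes due to Srivastava and Tulsiani \cite{ST} and Jeronimo and Singh \cite{JS}. In place of their regularity lemmas we use a singular value bound in the style of \cite{BRS}.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The set $T=\{pq^*+qp^*:p,q\in\F^n\}$ contains every difference $xx^*-x'x'^*$. A \emph{constant} may depend on the parameters $\alpha$ and $\varepsilon$ below, but not on $m$ or $n$. Running times count operations on real numbers, with the singular value decomposition as a polynomial-time primitive. Tables of constant size are regarded as part of the algorithm.

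Section \ref{main} states the results. Section \ref{design} constructs the measurements and proves an outlier bound for them. Section \ref{lists} builds and joins the local lists. The recovery theorems are proved in Section \ref{proofs} and their optimality in Section \ref{counter}. Appendix \ref{appendix} contains the proofs of the auxiliary lemmas.

\section{Main Results}\label{main}

Fix $\F\in\{\R,\CC\}$, $\alpha\ge1$ and $\varepsilon\in(0,1)$. Let $n$ exceed a suitable constant and let $n\le m\le\alpha n$. Section \ref{design} constructs, in polynomial time, a random matrix $A\in\F^{m\times n}$ with $\|A\|^2\le m$. This normalization gives
\begin{equation}\label{upper}
\tfrac1m\|\cA(X)\|_1\le\|X\|_*\qquad\text{for all Hermitian }X,
\end{equation}
so the noise is measured on the same scale as for Gaussian rows. The decoders have access to the construction, and so may the adversary.

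There are positive constants $c,C,L$ and an event of probability at least $1-e^{-cn}$ on which the next two theorems hold simultaneously for all $s$, $x_0$, $\omega$ and $z$ satisfying their hypotheses.

\begin{theorem}\label{thm1}
Suppose that $(1-2s)m\ge(2\kappa+\varepsilon)n$ and that $b$ is given by \eqref{model}. From $b$ and $s$, the decoder computes iterates $x^{(0)},x^{(1)},\dots$, each in time polynomial in $n$, such that
\[
\big\|x^{(k)}x^{(k)*}-x_0x_0^*\big\|_F\le C\left(\frac{\|\omega\|_1}{m}+2^{-k}\|x_0\|^2\right)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

This decoder needs no information about $\omega$, and the bound does not depend on the sizes of the outliers. Beyond the range of Theorem \ref{thm1} several signals may explain the data. The next theorem finds all of them.

\begin{theorem}\label{thm2}
Let $\nu>0$ be given, with $\|\omega\|_1/m\le\nu$ and $\|z\|_0\le sm$. In each of the following cases the decoder computes a list of at most $L$ vectors, in time $\mathrm{poly}(n)\cdot\log(2+\|b\|_1/(m\nu))$.
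\begin{itemize}
\item[(a)] If $b$ is given by \eqref{model} and $(1-s)m\ge(2\kappa+\varepsilon)n$, the list contains $\hat x$ with $\|\hat x\hat x^*-x_0x_0^*\|_F\le C\nu$.
\item[(b)] If $\F=\R$, the data are amplitudes $b=|Ax_0|+\omega+z$, and $(1-s)m\ge(1+\varepsilon)n$, the list contains $\hat x$ with $\|\hat x-x_0\|\le C\nu$.
\end{itemize}
\end{theorem}

All three conditions are asymptotically necessary. Let $m_\F(n)$ be the least number of rows for which $\cA(xx^*)$ can determine $xx^*$ for every $x\in\F^n$. Then $m_\R(n)=2n-1$ by \cite{BCE}, and $m_\CC(n)\ge4n-2\log_2n-3$ by \cite{HMW}.

\begin{theorem}\label{thm3}
Let $A\in\F^{m\times n}$ be any matrix.
\begin{itemize}
\item[(a)] If $m-2\lfloor sm\rfloor<m_\F(n)$, two signals that are not equal up to phase can produce the same data \eqref{model} with $\omega=0$.
\item[(b)] If $m-\lfloor sm\rfloor<m_\F(n)$, no decoder, efficient or not, has the guarantee of Theorem \ref{thm2}(a) with finite $L$ and $C$.
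\item[(c)] If $\F=\R$ and $m-\lfloor sm\rfloor<n$, the same is true of Theorem \ref{thm2}(b).
\end{itemize}
\end{theorem}

\begin{remark}
When $m/n\to\alpha>2\kappa$, the threshold for unique recovery is thus $1/2-\kappa/\alpha$. For real signals and large $n$, the fraction $0.1185$ is corrected with $m=\lceil2.63n\rceil$, and the fraction $0.45$ with $m=\lceil20.1n\rceil$.
\end{remark}

\begin{remark}
Theorems \ref{thm1} and \ref{thm2} concern our matrix and do not improve any threshold for Gaussian measurements. The exponent in the running time is absolute, but the constants are far too large for practical use.
\end{remark}

\section{The Measurements and Their Outlier Bound}\label{design}

\subsection{Parameters and Local Ingredients}

Fix $\gamma\le\varepsilon/(40\alpha)$ such that $1/\gamma$ is a positive integer. A vector $v\in(\F^d)^N$ has \emph{blocks} $v_1,\dots,v_N\in\F^d$. The first lemma is a form of Kashin's theorem. It matters that $\beta$ does not depend on $d$.

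\begin{lemma}\label{spread}
There is $\beta=\beta(\gamma)\in(0,1)$ with the following property. Let $\gamma d$ be an integer, let $N$ be large, and let $E\subset(\F^d)^N$ be the kernel of a real standard Gaussian $\gamma dN\times dN$ matrix. With probability at least $1-e^{-cdN}$, every $v\in E$ has at least $\beta N$ blocks with $\|v_j\|\ge\beta\|v\|/\sqrt N$.
\end{lemma}

Consider a regular bipartite graph with $N$ vertices on each side, and divide its biadjacency matrix by the degree. We call the graph a \emph{$\lambda$-expander} if this matrix is within $\lambda$, in operator norm, of the matrix with all entries $1/N$. For each $\lambda>0$ there is a degree for which $\lambda$-expanders can be constructed in polynomial time for all large $N$. One may take the bipartite double covers of the graphs in \cite{Alon}.

Put $\delta=\gamma\beta^4/500$, and let $D$ be such a degree for $\lambda=\delta/2$. Define
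\[
\sigma=\sqrt{\delta/D},\qquad \theta=\frac{\sigma\beta^2\sqrt\delta}{28},\qquad K=\frac{30}{\gamma},\qquad W=\frac{D^2K}{\gamma},\qquad R=\frac{D(W+1)}{\gamma}+1 .
\]
Let $k_0=0$ and $k_{r+1}=D^2k_r+3K+1$, and set
\[
d=(4k_R+W^D)/\gamma,\qquad d_*=(\kappa+\gamma)d .
\]
The next parameter is a small number $\eta>0$. Let $\cN$ be an $\eta^K$-net of the unit ball of $\F^d$ with at most $(3/\eta^K)^{\kappa d}$ points, and let $\Sigma$ be a finite $\eta$-net of the same ball.

\begin{definition}
A family of vectors $g_i\in\F^d$ is \emph{regular} if, for every set $I$ of $d_*$ indices and all $c_i\in\F$ and $y_i\ge0$, the set
\begin{equation}\label{sol}
\Big\{\xi\in\cN:\ \big||c_i+g_i^*\xi|-y_i\big|\le(D+1)\eta^K\ \text{ for all }i\in I\Big\}
\end{equation}
has no $(\eta/2)$-separated subset with more than $\eta^{-3K}$ points.
\end{definition}

\begin{lemma}\label{inner}
A family of at most $\alpha Dd$ independent uniform vectors in the unit ball of $\F^d$ is regular with probability tending to $1$ as $\eta\to0$.
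\end{lemma}

\begin{lemma}\label{outer}
For each sufficiently small $\eta$ there is an integer $L_1$ with the following property. For every $\Delta\ge1$ there is a subspace $\cC\subset(\F^d)^\Delta$ of codimension at most $\gamma d\Delta$ such that, for all sets $\Lambda_1,\dots,\Lambda_\Delta\subset\Sigma$ of size at most $\eta^{-\gamma d/4}$, the set
\begin{equation}\label{plausible}
\big\{v\in\cC:\ \|v\|\le\sqrt\Delta,\ \ \dist(v_j,\Lambda_j)\le3\eta\text{ for all but at most }\gamma\Delta/4\text{ indices }j\big\}
\end{equation}
is covered by $L_1$ balls of radius $\theta\sqrt\Delta$.
\end{lemma}

Fix $\eta\le2^{-\alpha Dd-1}$ so small that Lemma \ref{outer} applies and the failure probability in Lemma \ref{inner} is at most $\sigma^2/2$. Since $L_1$ does not depend on $\Delta$, we may take for $\Delta$ a degree of $\lambda$-expanders with $\lambda=\delta^2/(2L_1^2)$. Fix the corresponding $\cC$. There are finitely many tuples $(\Lambda_j)$, so the centers of the covering balls form a table of constant size.

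\subsection{Construction}

Let $N=\Delta\lceil n/((1-3\gamma)d\Delta)\rceil$. For large $n$ we have $n\le(1-3\gamma)dN$ and $dN\le(1+4\gamma)n$.

\medskip
{\bf The outer code.}
Identify the $N$ blocks with the edges of a $\Delta$-regular $\delta^2/(2L_1^2)$-expander that has $N'=N/\Delta$ vertices on each side. The \emph{view} of $v\in(\F^d)^N$ at a vertex is the tuple of its $\Delta$ incident blocks, in a fixed order. The vectors of $E$ whose views all lie in $\cC$ form a subspace of dimension at least $(1-3\gamma)dN\ge n$. Let $V$ be an $n$-dimensional subspace of it, and let $U:\F^n\to V$ be a linear isometry.

\medskip
{\bf The weighted rows.}
Take a $D$-regular $(\delta/2)$-expander between $N$ \emph{groups} and the $N$ blocks. Group $e$ has $D$ \emph{slots}, and slot $t$ holds the block $j(e,t)$. The definition of an expander and the equality $D\sigma^2=\delta$ give the following.
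\begin{equation}\label{hit}
\begin{gathered}
\text{A set of at least $\delta N$ blocks meets all but at most $\delta N$ groups.}\\
\text{A set of at most $\sigma^2N$ blocks meets at most $\delta N$ groups.}
\end{gathered}
\end{equation}
For each group $e$ and each $w\in\{1,\dots,W\}^D$, create $\lfloor m/(NW^D)\rfloor$ rows $i$ of the form
\[
(Bv)_i=\sum_{t=1}^D\eta^{w_t}\,g_{i,t}^*\,v_{j(e,t)},
\]
where all $g_{i,t}$ are independent and uniform in the unit ball of $\F^d$. Add zero rows until $B$ has $m$ rows. Fewer than $NW^D\le2\gamma m$ are needed. Finally, set
\[
A=\frac{\sqrt N}{D}\,BU .
\]
Each group has at most $m/N\le\alpha d$ rows. In particular, $\delta N$ groups contain at most $\gamma m$ rows. The Cauchy--Schwarz inequality gives $\|Bv\|^2\le D^2(m/N)\|v\|^2$, and so $\|A\|^2\le m$.

Call block $j$ \emph{regular} if the family of all $g_{i,t}$ that multiply $v_j$ is regular. These families are independent, and each has at most $\alpha Dd$ members. By Hoeffding's inequality, at most $\sigma^2N$ blocks are irregular with probability at least $1-e^{-cn}$.

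\subsection{A Counting Outlier Bound}

The robust outlier bound condition of \cite{HLX} compares the $\ell_1$ mass of $\cA(H)$ on a set with its mass on the complement. We use instead a bound on the number of small entries.

\begin{proposition}\label{count}
There is a constant $c_*>0$ such that the following hold with probability at least $1-e^{-cn}$.
\begin{itemize}
\item[(a)] For every $x\in\F^n$, we have $|(Ax)_i|\ge c_*\|x\|$ for all but at most $n+10\gamma m$ indices.
\item[(b)] For every $H\in T$, we have $|\cA(H)_i|\ge c_*\|H\|_F$ for all but at most $2\kappa n+25\gamma m$ indices.
\end{itemize}
\end{proposition}

\begin{proof}
Assume the conclusion of Lemma \ref{spread}. For a row $i$ with group $e$ and weights $w$, put $g_i=(g_{i,t})_t$ and $v^{(i)}=(\eta^{w_t}v_{j(e,t)})_t$. Then $(Bv)_i=g_i^*v^{(i)}$. The vectors $g_i\in\F^{Dd}$ are independent, with bounded support and bounded density.

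Let $\tau>0$ be small. The constants $c,C$ in this proof do not depend on $\tau$. Fix a $\tau$-net of the ball of radius $1/\sigma$ in $\F^d$, with at most $(C/\tau)^{\kappa d}$ points. For $\|v\|=\sqrt N$, at most $\sigma^2N$ blocks are \emph{large}, meaning that $\|v_j\|>1/\sigma$. Let $\tilde v$ be obtained by setting these blocks to zero and rounding the others to the net. There are at most $(C/\tau)^{\kappa dN}$ possible vectors $\tilde v$.

{\bf Step 1: Part (a).}
Let $v\in V$ with $\|v\|=\sqrt N$. Discard the zero rows, the groups that contain a large block, and the groups that contain no block of norm at least $\beta$. By Lemma \ref{spread} and \eqref{hit}, at most $4\gamma m$ rows are discarded. Each remaining row satisfies $\|\tilde v^{(i)}\|\ge c$ and $|(Bv)_i-(B\tilde v)_i|\le C\tau$.

For fixed $\tilde v$ and a row with $\|\tilde v^{(i)}\|\ge c$, the event $|(B\tilde v)_i|\le C\tau$ has probability $O(\tau^\kappa)$. Hence the probability that, for some $v$, at least $(1+\gamma)dN$ remaining rows have $|(Bv)_i|\le\tau$ is at most
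\[
(C/\tau)^{\kappa dN}\,2^m\,(C\tau^\kappa)^{(1+\gamma)dN}\le e^{-n}
\]
for small $\tau$. Since $(1+\gamma)dN\le n+6\gamma m$, this proves (a).

For $\F=\R$, part (b) follows, because $\cA(pq^*+qp^*)_i=2(Ap)_i(Aq)_i$. From now on let $\F=\CC$.

{\bf Step 2: Most rows see $H$.}
The matrix $H=pq^*+qp^*$ does not change when a real multiple of $\ii p$ is added to $q$. After scaling, we may assume that $\operatorname{Im}p^*q=0$ and $\|p\|=\|q\|=1$, so that $\|H\|_F\le2$. Put $P=\sqrt NUp$ and $Q=\sqrt NUq$. For every real $\varphi$, the vector $v(\varphi)=P\cos\varphi+\ii Q\sin\varphi$ lies in $V$ and has norm $\sqrt N$.

All but at most $\beta N/2$ blocks satisfy $\|P_j\|^2+\|Q_j\|^2\le4/\beta$. By Lemma \ref{spread}, for each $\varphi$ there are at least $\beta N/2$ blocks on which $\|v(\varphi')_j\|\ge\beta/2$ whenever $|\varphi'-\varphi|\le\beta^{3/2}/4$. At most $30/\beta^2$ such intervals cover $[0,2\pi]$. By \eqref{hit}, the rows of all but at most $30\delta N/\beta^2\le\gamma N$ groups therefore satisfy
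\[
\big\|P^{(i)}\cos\varphi+\ii Q^{(i)}\sin\varphi\big\|\ge\eta^W\beta/2\qquad\text{for all }\varphi .
\]
For these rows, the matrix $H^{(i)}=P^{(i)}Q^{(i)*}+Q^{(i)}P^{(i)*}$ obeys
\[
\|H^{(i)}\|_F^2\ge2\Big(\|P^{(i)}\|^2\|Q^{(i)}\|^2-\big(\operatorname{Im}P^{(i)*}Q^{(i)}\big)^2\Big)\ge2(\eta^W\beta/2)^4 .
\]
The last step uses that the bracket is the real Gram determinant of $P^{(i)}$ and $\ii Q^{(i)}$.

{\bf Step 3: Union bound.}
Discard the zero rows, the exceptional groups of Step 2, and the groups containing a large block of $P$ or $Q$. At most $5\gamma m$ rows are discarded. We have $\cA(H)_i=D^{-2}g_i^*H^{(i)}g_i$. On the remaining rows, the matrix $\tilde H^{(i)}$ built from $\tilde P$ and $\tilde Q$ is within $C\tau$ of $H^{(i)}$, so it has an eigenvalue of modulus at least $c$.

Fix such a matrix, and fix all coordinates of $g_i$ in an eigenbasis except the one belonging to this eigenvalue. The condition $|g_i^*\tilde H^{(i)}g_i|\le C\tau$ confines the last coordinate to an annulus or disc of area $O(\tau)$. So this condition has probability $O(\tau)$. The probability that, for some $H$, at least $(4+\gamma)dN$ remaining rows have $|\cA(H)_i|\le\tau$ is thus at most
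\[
(C/\tau)^{4dN}\,2^m\,(C\tau)^{(4+\gamma)dN}\le e^{-n}
\]
for small $\tau$. Since $(4+\gamma)dN\le4n+18\gamma m$, part (b) follows.
\end{proof}

For the rest of the recovery proof we assume that the conclusions of Lemma \ref{spread} and Proposition \ref{count} hold, and that at most $\sigma^2N$ blocks are irregular. This is the event mentioned in Section \ref{main}.

\section{Local Lists}\label{lists}

This section shows how to halve the uncertainty about the signal, at the cost of a bounded number of guesses.

\begin{proposition}\label{refine}
There are constants $L_0$ and $c_0>0$ with the following property. Given $y\in[0,\infty)^m$, $\hat x\in\F^n$ and $r>0$, one can compute at most $L_0$ points in polynomial time such that every $x$ satisfying
\[
\|x-\hat x\|\le r\quad\text{and}\quad\big||(Ax)_i|-y_i\big|\le c_0r\ \text{ for at least }\kappa n+20\gamma m\text{ indices }i
\]
is within $r/2$ of one of them.
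\end{proposition}

Take $c_0=\eta^{W+R+K}/(\sigma D)$. Put $\hat v=(\sigma\sqrt N/r)U\hat x$ and $u=(\sigma\sqrt N/r)U(x-\hat x)$, and multiply $y$ by $\sigma D/r$. Then $\hat v$ is known, $u\in V$ satisfies $\|u\|\le\sigma\sqrt N$, and at least $\kappa n+20\gamma m$ rows are \emph{accurate}, in the sense that
\begin{equation}\label{accurate}
\big||(B(\hat v+u))_i|-y_i\big|\le\eta^{W+R+K}.
\end{equation}
We have to locate $u$ to within $\sigma\sqrt N/2$. The procedures below use only $y$ and $\hat v$, so their output serves every such $u$.

\subsection{Lists for the Blocks}

\begin{lemma}\label{auction}
One can compute sets $\Lambda_1,\dots,\Lambda_N\subset\Sigma$ of size at most $\eta^{-\gamma d/4}$, in time $O(N)$, such that $\dist(u_j,\Lambda_j)\le3\eta$ for all but at most $\delta N$ blocks.
\end{lemma}

\begin{proof}
A ball in $\F^d$ of radius $\eta^\ell$ is said to have \emph{level} $\ell$. Suppose that integer levels $\ell_j$ have been assigned to the blocks of a group $e$. We say that slot $t$, and its block, \emph{own} a row of this group with weights $w$ if
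\[
w_t+\ell_{j(e,t)}+K\le w_{t'}+\ell_{j(e,t')}\qquad\text{for all }t'\ne t .
\]
A row has at most one owner. It has one if the $D$ numbers $w_t+\ell_{j(e,t)}$ are pairwise at least $K$ apart. All $w$ occur equally often in a group. Hence, for any levels, the fraction of its rows without an owner is at most $\binom D2(2K-1)/W\le\gamma$.

{\bf Step 1: The procedure.}
Each block keeps a list of balls, which initially contains only the unit ball. We perform $R$ rounds, each using the lists from the previous round.

In a round, block $j$ runs through all ways of choosing one ball from the list of each block that shares a group with $j$, including $j$ itself. There are at most $D^2$ such blocks. Let $v_{j'}$ and $\ell_{j'}$ denote the chosen centers and levels. Block $j$ then runs through all sets $I$ of $d_*$ rows that it owns at these levels. For $i\in I$, owned by slot $t$, put
\[
c_i=\eta^{-w_t-\ell_j}(B(\hat v+v))_i,\qquad y_i'=\eta^{-w_t-\ell_j}y_i .
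\]
The value $(Bv)_i$ involves only chosen centers. Form the set \eqref{sol} from the data $(g_{i,t},c_i,y_i')_{i\in I}$, and select a maximal $(\eta/2)$-separated subset of it. If this subset has at most $\eta^{-3K}$ points, then for each of its points $\xi$, add to the list of $j$ the ball with center $v_j+\eta^{\ell_j}\xi$ and level $\ell_j+1$.

After $r$ rounds every list has at most $\eta^{-k_r}$ members. This follows by induction, since
\[
\eta^{-k_r}+\eta^{-D^2k_r}\,2^{\alpha Dd}\,\eta^{-3K}\le\eta^{-k_{r+1}} .
\]
At the end, obtain $\Lambda_j$ by rounding each center in the list of $j$ to a nearest point of $\Sigma$. Then $|\Lambda_j|\le\eta^{-k_R}\le\eta^{-\gamma d/4}$. The work per block is bounded by a constant.

{\bf Step 2: The correct choices.}
Call block $j$ \emph{light} if $\|u_j\|\le1$. At most $\sigma^2N$ blocks are not light. Call a row \emph{usable} if it is accurate and belongs to a group whose blocks are all light and regular. By \eqref{hit} and the bound on the number of zero rows, at least $\kappa n+16\gamma m$ rows are usable.

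For the analysis, define levels $\ell_j^r$ as follows. Start with $\ell_j^0=0$. Set $\ell_j^{r+1}=\ell_j^r+1$ if $j$ owns at least $d_*$ usable rows at the levels $\ell^r$, and $\ell_j^{r+1}=\ell_j^r$ otherwise. Blocks that are irregular or not light stay at level $0$.

We claim that after $r$ rounds, the list of every light block $j$ has a ball of level $\ell_j^r$ containing $u_j$. This is clear for $r=0$. Suppose that it holds for $r$, and that the level of $j$ rises in the next round. Choose the claimed balls for light blocks and the unit ball for the others. Let $I$ consist of $d_*$ usable rows owned by $j$, and write $u_j=v_j+\eta^{\ell_j}\xi_0$ with $\|\xi_0\|\le1$. For $i\in I$, ownership gives
\[
\Big|\eta^{-w_t-\ell_j}(B(\hat v+u))_i-c_i-g_{i,t}^*\xi_0\Big|\le(D-1)\eta^K .
\]
Since $w_t\le W$ and $\ell_j\le R$, inequality \eqref{accurate} yields $\big||c_i+g_{i,t}^*\xi_0|-y_i'\big|\le D\eta^K$. Thus a point of $\cN$ nearest to $\xi_0$ belongs to \eqref{sol}. As $j$ is regular, the separated subset is kept. One of its points is within $\eta/2+\eta^K\le\eta$ of $\xi_0$, which proves the claim.

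{\bf Step 3: Almost every level rises.}
Let $Z=\{j:\ell_j^R=0\}$, and suppose that $|Z|>\delta N$. By \eqref{hit}, at most $\delta N$ groups avoid $Z$. In any round, consider the usable rows that have an owner and whose group meets $Z$. Their number is at least
\[
\kappa n+14\gamma m\ge d_*N+\gamma m,
\]
because $d_*N\le(\kappa+\gamma)(1+4\gamma)n\le\kappa n+10\gamma m$. Each of these rows has a slot of level $0$, so its owner has level at most $W$.

The blocks that own fewer than $d_*$ of these rows account for at most $d_*N$ of them, and no block occurs in more than $Dm/N$ rows. Hence at least $\gamma N/D$ blocks of level at most $W$ rise in each round. A block can rise from such a level at most $W+1$ times. It follows that $R\gamma/D\le W+1$, contrary to the choice of $R$.

Therefore $|Z|\le\delta N$. For $j\notin Z$, the block is light and some center in its list is within $\eta$ of $u_j$. Rounding moves this center by at most $2\eta$.
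\end{proof}

\subsection{Joining the Lists}

We use the following spectral fact.

\begin{lemma}\label{rank}
Let $G$ be the normalized biadjacency matrix of a $\delta^2/(2L_1^2)$-expander. Let $M$ have rows indexed by pairs $(p,a)$ and columns by pairs $(q,a')$, where $p$ is a left vertex, $q$ is a right vertex and $a,a'\in\{1,\dots,L_1\}$. If $0\le M_{(p,a),(q,a')}\le G_{pq}$, then $\|M\|\le L_1$, and at most $4L_1^4/\delta^4$ singular values of $M$ exceed $\delta$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{refine}]
{\bf Step 1: Labels.}
At each vertex of the outer graph, apply Lemma \ref{outer} to the lists $\Lambda_j$ of the incident blocks. This gives $L_1$ centers in $(\F^d)^\Delta$, which we call the \emph{labels} of the vertex.

Call a vertex \emph{good} if the view of $u$ there belongs to \eqref{plausible}. On each side, at most $\sigma^2N'$ vertices violate the norm bound, and by Lemma \ref{auction} at most $4\delta N'/\gamma$ violate the other condition. So at most a $5\delta/\gamma$ fraction of each side is not good. Give each good vertex a \emph{true label} within $\theta\sqrt\Delta$ of the view of $u$, and choose the true labels of the other vertices arbitrarily.

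Put $\theta'=\theta/\sqrt\delta$. Call an edge $j$ \emph{fine} if the $j$-th blocks of the true labels at both its ends are within $\theta'$ of $u_j$. By Markov's inequality, the fraction of edges that are not fine is at most $2(5\delta/\gamma+\delta)\le12\delta/\gamma$.

{\bf Step 2: A bounded search.}
Two labels at the ends of an edge $j$ \emph{agree} on it if their $j$-th blocks are within $2\theta'$ of each other. Let $M_{(p,a),(q,a')}$ be $1/\Delta$ times the number of edges between $p$ and $q$ on which the labels $a$ and $a'$ agree. Lemma \ref{rank} applies to $M$.

We identify a labeling of one side with its indicator vector, which has norm $\sqrt{N'}$. Let $\psi$ and $\chi$ be the true labelings of the left and right sides. Then $\langle\psi,M\chi\rangle/N'$ is the fraction of edges on which they agree, so it is at least $1-12\delta/\gamma$.

Compute the span of the left singular vectors of $M$ with singular value above $\delta$. Its dimension is bounded by a constant, so its ball of radius $L_1\sqrt{N'}$ has a $\delta\sqrt{N'}$-net of constant size. Some point $h$ of this net satisfies $\|h-M\chi\|\le2\delta\sqrt{N'}$. The algorithm carries out the remaining steps for every net point, and we follow this one.

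At each left vertex $p$, choose a label $a$ that maximizes $h(p,a)$. The resulting labeling $\psi'$ satisfies
\[
\langle\psi',M\chi\rangle\ge\langle\psi',h\rangle-2\delta N'\ge\langle\psi,h\rangle-2\delta N'\ge(1-16\delta/\gamma)N'.
\]
Let $\tilde u\in(\F^d)^N$ be the vector whose left views are the labels in $\psi'$. On a fine edge where $\psi'$ and $\chi$ agree, we have $\|\tilde u_j-u_j\|\le3\theta'$. The set $J$ of all other edges has size at most $28\delta N/\gamma\le\beta^4N/16$.

{\bf Step 3: Return to the code.}
Find $u'\in V$ with $\|u'\|\le\sigma\sqrt N$ that minimizes $\sum_j\|u'_j-\tilde u_j\|$ up to an additive error $\theta N$. The objective is convex and $\sqrt N$-Lipschitz, so a constant number of projected subgradient steps suffices. Put $v=u'-u$. Comparing $u'$ with the feasible point $u$ and using the triangle inequality, we get
\[
\sum_{j\notin J}\|v_j\|-\sum_{j\in J}\|v_j\|\le2\sum_{j\notin J}\|u_j-\tilde u_j\|+\theta N\le7\theta'N .
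\]
Lemma \ref{spread} gives $\sum_j\|v_j\|\ge\beta^2\sqrt N\|v\|$, while $\sum_{j\in J}\|v_j\|\le\frac14\beta^2\sqrt N\|v\|$. Hence the left side is at least $\frac12\beta^2\sqrt N\|v\|$, and
\[
\|u'-u\|\le14\theta'\sqrt N/\beta^2=\sigma\sqrt N/2 .
\]
The required points are $\hat x+\frac{r}{\sigma\sqrt N}U^*u'$, one for each net point.
\end{proof}

\section{Proof of Main Results}\label{proofs}

\subsection{Core Lemma}

We treat intensities and amplitudes together. Each setting consists of a pseudometric $\dd$ on $\F^n$, a map $f$ with $f(0)=0$, a data vector $\bar b$, and a family of \emph{admissible} index sets. Write $b_+$ for the entrywise positive part of $b$.
\begin{itemize}
\item \emph{Intensities.} Let $\dd(x,x')=\|xx^*-x'x'^*\|_F$, $f(x)=\cA(xx^*)$ and $\bar b=b$. A set is admissible if it has at least $2\kappa n+40\gamma m$ indices.
\item \emph{Real amplitudes.} Let $\dd(x,x')=\|x-x'\|$, $f(x)=(Ax,-Ax)\in\R^{2m}$ and $\bar b=(b_+,b_+)$. A set is admissible if it has at least $n+40\gamma m$ indices and contains no pair $\{i,m+i\}$.
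\end{itemize}
Define the residual
\[
\Res(x)=\min_{I\text{ admissible}}\ \frac1m\sum_{i\in I}|f_i(x)-\bar b_i|,
\]
which can be computed by sorting. Since $40\gamma m\le\varepsilon n$, under the hypotheses of Theorems \ref{thm1} and \ref{thm2} the uncorrupted rows give an admissible set. For amplitudes, we take each row with the sign of $(Ax_0)_i$. Therefore
\begin{equation}\label{truth}
\Res(x_0)\le\|\omega\|_1/m .
\end{equation}

\begin{lemma}\label{core}
Both settings have the following properties, with a constant $c_1\in(0,1)$.
\begin{itemize}
\item[(a)] $\|f(x)-f(x')\|_1\le2m\,\dd(x,x')$.
\item[(b)] If $J$ is obtained from an admissible set by deleting at most $\gamma m$ indices, then $\sum_{i\in J}|f_i(x)-f_i(x')|\ge c_1m\,\dd(x,x')$.
\item[(c)] For each fixed $\vartheta\in(0,1)$ there are constants $L(\vartheta)$ and $c(\vartheta)>0$ as follows. Given $\hat x$ and $\rho>0$, one can compute at most $L(\vartheta)$ points in polynomial time such that every $x$ with $\dd(x,\hat x)\le\rho$ and $\Res(x)\le c(\vartheta)\rho$ is within $\dd$-distance $\vartheta\rho$ of one of them.
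\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $\|A\|^2\le m$ and \eqref{upper}. For (b), Proposition \ref{count} shows that at least $\gamma m$ indices of $J$ satisfy $|f_i(x)-f_i(x')|\ge c_*\dd(x,x')$.

By iteration, it suffices to prove (c) for $\vartheta=1/2$. Let $I$ attain $\Res(x)$. All but at most $\gamma m$ indices of $I$ have $|f_i(x)-\bar b_i|\le\Res(x)/\gamma$. For amplitudes, Proposition \ref{refine} now applies directly with $y=b_+$.

For intensities, we include $0$ among the output points, so we may assume that $\|x\|^2>\rho/2$. Put $\mu=\|\hat x\|+\sqrt\rho$. From $\big|\|x\|^2-\|\hat x\|^2\big|\le\rho$ we get $\mu/4\le\|x\|\le\mu$. Choose the phase of $x$ so that $\hat x^*x\ge0$. Then
\[
\dd(x,\hat x)\ge\|x+\hat x\|\,\|x-\hat x\|/\sqrt2\ge\|x\|\,\|x-\hat x\|/\sqrt2,
\]
and so $\|x-\hat x\|\le r:=6\rho/\mu$.

Let $y=\sqrt{b_+}$. By Proposition \ref{count}(a), at least $(2\kappa-1)n+29\gamma m\ge\kappa n+20\gamma m$ indices of $I$ satisfy
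\[
\big||(Ax)_i|-y_i\big|\le\frac{|f_i(x)-b_i|}{|(Ax)_i|}\le\frac{4\Res(x)}{\gamma c_*\mu}.
\]
This is at most $c_0r/64$ if $c(1/2)$ is small enough. Apply Proposition \ref{refine} six times in succession, each time around all the points already found. One resulting point $x'$ has $\|x-x'\|\le r/64\le\mu$. Consequently $\dd(x,x')\le\|x-x'\|(\|x\|+\|x'\|)\le3\mu r/64\le\rho/2$.
\end{proof}

To prevent the lists from growing as the radius decreases, we need a bound that is uniform over all scales.

\begin{lemma}\label{pack}
There are constants $L$ and $c_2>0$ such that, for every $\rho>0$, any finite set $\cP$ with pairwise $\dd$-distances at least $\rho$ and residuals at most $c_2\rho$ has at most $L$ points.
\end{lemma}

\begin{proof}
Put $k=2/\gamma$, $\vartheta=c_1/(20k)$, $c_2=\min\{c(\vartheta),c_1/(5k+5)\}$ and $L=L(\vartheta)^k$. Suppose that $|\cP|>L$, and set $\cP_k=\cP$.

Suppose that $\cP_l$ has more than $L(\vartheta)^l$ points, and let $\rho_l\ge\rho$ be its diameter. By Lemma \ref{core}(c), it is covered by $L(\vartheta)$ balls of radius $\vartheta\rho_l$. One of them contains a subset $\cP_{l-1}$ with more than $L(\vartheta)^{l-1}$ points. We obtain sets $\cP_0\subset\dots\subset\cP_k$ with $\rho_{l-1}\le2\vartheta\rho_l$.

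Choose $x^0\in\cP_0$, and for $l\ge1$ choose $x^l\in\cP_l$ with $\dd(x^l,x^0)\ge\rho_l/2$. Let $I_l$ attain $\Res(x^l)$, and put $J_l=I_l\cap(I_0\cup\dots\cup I_{l-1})$. By Lemma \ref{core}(a),
\begin{align*}
\frac1m\sum_{i\in J_l}|f_i(x^l)-f_i(x^0)|
&\le\Res(x^l)+\sum_{l'<l}\big(\Res(x^{l'})+2\dd(x^{l'},x^0)\big)\\
&\le(k+1)c_2\rho_l+4k\vartheta\rho_l<c_1\dd(x^l,x^0).
\end{align*}
Lemma \ref{core}(b) now forces $|I_l\setminus J_l|>\gamma m$. The sets $I_l\setminus J_l$, $1\le l\le k$, are disjoint, so together they contain more than $2m$ indices. This is impossible.
\end{proof}

\subsection{Proof of Theorem \ref{thm1} and Theorem \ref{thm2}}

\begin{proof}[Proof of Theorem \ref{thm1}]
Use the intensity setting, and put $\nu=\|\omega\|_1/m$. Let $\Phi(x)$ be $1/m$ times the sum of the $m-\lfloor sm\rfloor$ smallest numbers $|f_i(x)-b_i|$. At least $(1-2s)m$ of the indices in this sum are uncorrupted, and they form an admissible set. By Lemma \ref{core}(a) and (b),
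\begin{equation}\label{sandwich}
c_1\dd(x,x_0)-\nu\le\Phi(x)\le2\dd(x,x_0)+\nu .
\end{equation}
Start from $x^{(0)}=0$. If $\Phi(x^{(k)})=0$, keep this point from then on. Otherwise apply Lemma \ref{core}(c) around $x^{(k)}$ with $\rho=2\Phi(x^{(k)})/c_1$ and $\vartheta=c_1/16$. Let $x^{(k+1)}$ minimize $\Phi$ among the resulting points and $x^{(k)}$.

Put $c_3=\min\{1/4,2c(\vartheta)/c_1\}$, and suppose that $\nu\le c_3\Phi(x^{(k)})$. By \eqref{sandwich} and \eqref{truth}, we have $\dd(x^{(k)},x_0)\le\rho$ and $\Res(x_0)\le c(\vartheta)\rho$. So one candidate is within $\vartheta\rho$ of $x_0$, and
\[
\Phi(x^{(k+1)})\le2\vartheta\rho+\nu\le\Phi(x^{(k)})/2 .
\]
Since $\Phi(x^{(k)})$ never increases, it follows that $\Phi(x^{(k)})\le\max\{2^{-k}\Phi(0),\nu/c_3\}$ for all $k$. Finally, $\Phi(0)\le2\|x_0\|^2+\nu$, and the left inequality in \eqref{sandwich} gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
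Use the intensity setting for (a) and the amplitude setting for (b). We maintain a radius $\rho$ and a list of at most $L$ points, such that every $x$ with $\Res(x)\le\nu$ is within $\rho$ of the list. By Lemma \ref{core}(b) with $x'=0$, we may start with the list $\{0\}$ and $\rho=(\nu+\|b\|_1/m)/c_1$.

Let $\vartheta=\min\{1/4,c_2/12\}$. As long as $\nu\le\min\{\vartheta,c(\vartheta)\}\rho$, do the following.
\begin{enumerate}
\item Apply Lemma \ref{core}(c) around every point of the list.
\item Discard the resulting points whose residual exceeds $3\vartheta\rho$.
\item Take a maximal $(\rho/4)$-separated subset of the rest as the new list, and halve $\rho$.
\end{enumerate}
Since $3\vartheta\rho\le c_2\rho/4$, Lemma \ref{pack} shows that the new list has at most $L$ points. If $\Res(x)\le\nu$, the first step produces a point within $\vartheta\rho$ of $x$. Its residual is at most $\nu+2\vartheta\rho\le3\vartheta\rho$, so it survives the second step. Hence $x$ is within $\vartheta\rho+\rho/4\le\rho/2$ of the new list.

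The loop stops after $O(\log(2+\|b\|_1/(m\nu)))$ rounds, with $\rho\le C\nu$. By \eqref{truth}, $x_0$ is then within $C\nu$ of the list.
\end{proof}

\section{Counterexamples}\label{counter}

\begin{proof}[Proof of Theorem \ref{thm3}]
(a) Split the rows into sets $I,S,S'$ with $|I|<m_\F(n)$ and $|S|,|S'|\le\lfloor sm\rfloor$. There are $x,x'$ with $xx^*\ne x'x'^*$ whose intensities agree on $I$. Let $b$ equal $\cA(xx^*)$ on $I\cup S$ and $\cA(x'x'^*)$ on $S'$. Each of the two signals produces $b$ with at most $sm$ outliers.

(b) There are $x,x'$ such that $H=xx^*-x'x'^*$ is nonzero and $\|\cA(H)\|_0\le sm$. Put $p=x+x'$, $q=x-x'$ and $x_t=p+tq$ for real $t$. Then
\[
x_tx_t^*=pp^*+2tH+t^2qq^* .
\]
Thus $x_t$ produces the data $b=\cA(pp^*)$ with $z=-2t\cA(H)$ and $\omega=-t^2\cA(qq^*)$. For $0\le t\le t_0$, the noise level is at most $\nu=t_0^2(1+\|\cA(qq^*)\|_1/m)$.

Consider the $L+1$ values $t=0,t_0/L,\dots,t_0$. For small $t_0$, the matrices $x_tx_t^*$ are pairwise at least $t_0\|H\|_F/L$ apart, and this exceeds $2C\nu$. No list of $L$ points approximates all of them to within $C\nu$.

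(c) There is $x\ne0$ with $\|Ax\|_0\le sm$. Every multiple of $x$ can produce $b=0$ with $\omega=0$, and no finite list approximates all these multiples.
\end{proof}

\appendix
\section{Proofs of Auxiliary Lemmas}\label{appendix}

\subsection{Proof of Lemma \ref{spread}}

We use the theorem of Kashin and of Garnaev and Gluskin \cite{Kashin,GG}. For each $\gamma\in(0,1)$ there is $c_\gamma\in(0,1)$ such that, for large $M$, with probability at least $1-e^{-c_\gamma M}$, every real $v$ in the kernel of a standard Gaussian $\gamma M\times M$ matrix satisfies $\|v\|_1\ge c_\gamma\sqrt M\|v\|$.

Apply this with $M=dN$ to the real and imaginary parts of $v\in E$, and put $c'=c_\gamma/\sqrt2$. Since $\|v\|_1\le\sqrt d\sum_j\|v_j\|$, we get $\sum_j\|v_j\|\ge c'\sqrt N\|v\|$. The blocks of norm less than $c'\|v\|/(2\sqrt N)$ contribute at most half of this lower bound. By the Cauchy--Schwarz inequality, there are at least $c'^2N/4$ other blocks. Take $\beta=c'^2/4$. \qed

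\subsection{Proof of Lemma \ref{inner}}

Put $\tau=\eta^K$. In this proof $C$ does not depend on $\eta$.

{\bf Step 1: Few constraint sets.}
We claim that each set
\[
\big\{\zeta\in\F:\ |\zeta|\le1,\ \big||c+\zeta|-y\big|\le(D+1)\tau\big\}
\]
is contained in one of at most $C\tau^{-5}$ fixed sets, each of Lebesgue measure at most $C\tau$.

For $|c|\ge2$ and $|\zeta|\le1$, we have $0\le|c+\zeta|-|c|-\operatorname{Re}(\bar c\zeta)/|c|\le1/|c|$. So if $|c|>1/\tau$, replacing $c$ by $c/(\tau|c|)$ changes the function $\zeta\mapsto|c+\zeta|-|c|$ by at most $\tau$. Rounding to a $\tau$-net of $\{|c|\le1/\tau\}$, which has at most $C\tau^{-4}$ points, changes it by at most $2\tau$ more. If the set is nonempty and $\tau$ is small, the original value of $y-|c|$ lies in $[-2,2]$, and we round it to a multiple of $\tau$.

The set is therefore contained in $\{|\zeta|\le1:\big||c'+\zeta|-y'\big|\le(D+5)\tau\}$ for one of at most $C\tau^{-5}$ pairs $(c',y')$. In the real case this lies in two intervals of length $C\tau$. In the complex case its area is at most $C\tau$, because any circle meets the unit disc in length at most $2\pi$.

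{\bf Step 2: Few independent solutions.}
Fix $\xi_1,\dots,\xi_K\in\cN$ such that each is at distance more than $\eta/8$ from the span of the preceding ones. Let $g$ be uniform in the unit ball. By Gram--Schmidt orthogonalization, $(g^*\xi_l)_{l\le K}$ has density at most $C\eta^{-\kappa K}\le C\tau^{-2}$ on $\F^K$. The probability that all $K$ values lie in a given set from Step 1 is thus at most $C\tau^{K-2}$.

Take a union bound over $I$, over the points $\xi_l$, and over one set from Step 1 for each $i\in I$. The probability that some set \eqref{sol} contains such a sequence is at most
\[
C\,\tau^{-\kappa dK}\,\tau^{(K-7)d_*}=C\,\tau^{d(\gamma K-7\kappa-7\gamma)} .
\]
This tends to $0$, since $\gamma K=30$.

Outside this event, greedy selection shows that every set \eqref{sol} lies within $\eta/8$ of a subspace of dimension less than $K$. An $(\eta/2)$-separated subset projects to an $(\eta/4)$-separated subset of the unit ball of this subspace. For small $\eta$ it has at most $(9/\eta)^{2K}\le\eta^{-3K}$ points. \qed

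\subsection{Proof of Lemma \ref{outer}}

In this proof $C$ denotes absolute constants. Let $\cC$ be the kernel of a standard Gaussian $\gamma d\Delta\times d\Delta$ matrix $\Gamma$ over $\F$. With probability at least $3/4$ we have $\|\Gamma\|\le C\sqrt{d\Delta}$.

Fix the lists $\Lambda_j$. A \emph{proxy} is a vector obtained as follows. Choose a set $J$ of at most $\gamma\Delta/4$ indices. Outside $J$, take the $j$-th block from $\Lambda_j$. On $J$, take a point of a fixed $\eta\sqrt\Delta$-net of the ball of radius $\sqrt\Delta$ in $(\F^d)^J$. The set of proxies does not depend on $\Gamma$, and its size is at most
\[
\Big(2\,\eta^{-\gamma d/4}\,(3/\eta)^{\kappa\gamma d/4}\Big)^\Delta .
\]
Every $v$ in \eqref{plausible} is within $4\eta\sqrt\Delta$ of a proxy $\tilde v$. On the event that $\|\Gamma\|\le C\sqrt{d\Delta}$, this proxy satisfies
\begin{equation}\label{small}
\|\Gamma\tilde v\|\le C\eta\Delta\sqrt d .
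\end{equation}

Let $k=|\Sigma|+2$. Fix $k$ proxies, each at distance more than $\theta\sqrt\Delta/4$ from the span of the preceding ones. Given the images under $\Gamma$ of the preceding proxies, the next image is a shifted spherical Gaussian vector of real dimension $\kappa\gamma d\Delta$. Its coordinates have standard deviation at least $\theta\sqrt\Delta/C$. Bounding its density and the volume of a ball shows that \eqref{small} has conditional probability at most $(C\eta/(\theta\sqrt\gamma))^{\kappa\gamma d\Delta}$.

If $\eta$ is small in terms of $\gamma$, $\theta$ and $d$, the product of this probability and the number of proxies is at most $2^{-\Delta}$ for every $\Delta$. There are at most $2^{|\Sigma|\Delta}$ tuples of lists. So the probability that some tuple admits such a sequence of $k$ proxies, all satisfying \eqref{small}, is at most $2^{(|\Sigma|-k)\Delta}\le1/4$.

Fix $\Gamma$ for which the norm bound holds and no such sequence exists. Then each set \eqref{plausible} lies within $(\theta/4+4\eta)\sqrt\Delta\le\theta\sqrt\Delta/3$ of a subspace of dimension less than $k$. By projection onto this subspace, a $\theta\sqrt\Delta$-separated subset has at most $L_1=\lceil(7/\theta)^{2k}\rceil$ points. A maximal such subset gives the required cover, and $L_1$ does not depend on $\Delta$. \qed

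\subsection{Proof of Lemma \ref{rank}}

The matrix $M$ is dominated entrywise by the Kronecker product of $G$ with the all-ones $L_1\times L_1$ matrix. Hence $\|M\|\le L_1$.

Let $N'$ be the number of vertices on each side and $\lambda=\delta^2/(2L_1^2)$. Suppose that $k\ge1$ singular values exceed $\delta$. Place the corresponding left and right singular vectors in the columns of two matrices, and denote their rows by $P_{pa},Q_{qa'}\in\R^k$. Omitting zero rows, put
\[
S_p=\sum_a\frac{P_{pa}P_{pa}^{\mathsf T}}{\|P_{pa}\|},\qquad S_q'=\sum_{a'}\frac{Q_{qa'}Q_{qa'}^{\mathsf T}}{\|Q_{qa'}\|}.
\]
The sum of the $k$ singular values equals $\sum M_{(p,a),(q,a')}\langle P_{pa},Q_{qa'}\rangle$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
(\delta k)^2\le\Big(\sum_{p,q}G_{pq}\Tr S_p\,\Tr S_q'\Big)\Big(\sum_{p,q}G_{pq}\langle S_p,S_q'\rangle\Big).
\end{equation}
We have $\sum_p\|S_p\|_F^2\le\sum_p(\Tr S_p)^2\le L_1k$, and likewise for $S'_q$. So the first factor is at most $L_1k$. By expansion, the second is at most
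\[
\frac1{N'}\Big\langle\sum_pS_p,\sum_qS_q'\Big\rangle+\lambda L_1k .
\]
For a unit vector $\xi\in\R^k$, we have $\xi^{\mathsf T}\big(\sum_pS_p\big)\xi\le\sum_{p,a}|\langle P_{pa},\xi\rangle|\le\sqrt{N'L_1}$. Also $\Tr\sum_qS_q'\le\sqrt{N'L_1k}$. The second factor in \eqref{cs} is therefore at most $L_1\sqrt k+\lambda L_1k$. It follows that $\delta^2\le L_1^2(k^{-1/2}+\lambda)$, which gives $k\le4L_1^4/\delta^4$. \qed

\end{document}
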